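# Localizing Line Anomalies from Correlations in Bounded-Degree Power Grids: A Three-Fifths Law

Claude

*Autonomous unpublished manuscript*

## Abstract

An anomalous line changes the correlations among the phase angles of a power grid, and adaptive bus selection can exploit this change. This paper determines, up to logarithmic factors, how few measurements such a method can use on the most favorable grid. We consider the DC model on $N$ buses with bounded degree, polynomially bounded reactance ratios, and independent Gaussian injections of variance $\sigma^2$. The reactance of one of $\Omega(N)$ equally likely lines changes by a bounded factor. When the injections have zero mean, every strategy that finds the line with probability at least $1/2$ needs $\tilde\Omega(N^{3/5})$ measurements on average. When the nominal injections have total magnitude at most $P$, it needs $\tilde\Omega\big(N/(\sqrt N+P/\sigma)^{4/5}\big)$. These bounds hold even if the strategy may draw fresh snapshots and redispatch between them. For $P=O(\sigma N)$, a chain of interleaved Wheatstone bridges attains them from one snapshot, for all but an arbitrarily small fixed fraction of its lines. The same law holds for outages in grids with at least $5N/4$ lines.

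## 1 Introduction

A damaged transmission line must be located before the flow it sheds overloads other lines. Reading every bus of a large grid is costly, so it is natural to read a few buses and let their values determine where to look next. Heydari and Tajer [1] formulate this task as minimizing the expected number of phase-angle measurements under a constraint on the error probability. Their premise is that each anomaly leaves its own correlation structure. They analyze a binary test as its error probability vanishes, and demonstrate savings in simulations. We ask how large the savings can be when the strategy and the grid are both as favorable as possible.

Earlier work uses two kinds of evidence. The first is the shift of the angles from their nominal values, which has been treated by exhaustive search [2], sparse recovery [3], and optimized sensor placement [4]. The second is the change in their covariance, which has been treated by graphical models [5] and quickest change detection [6]. Adaptive tests of correlation structure are studied in [7] for two Markov networks, and in [8] for a correlated block among independent coordinates. The study in [9] counts the exact resistance measurements needed to identify a faulty resistor. None of these studies determines how the cost of localization must grow with $N$ under the correlations that power flow produces.

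The difficulty is that the strength of an anomaly is not a free parameter. It is proportional to the flow on the anomalous line, and the same topology determines both that flow and how far the disturbance can be seen. We prove an inequality that limits the product of these two effects. In the setting of the abstract, it shows that localization takes
$$
\tilde\Omega\big(N\Lambda^{-4/5}\big)\ \text{measurements},\qquad \Lambda\triangleq\sqrt N+P/\sigma ,
\tag{1}
$$
where the tilde hides logarithmic factors. For $\Lambda=O(N)$ we construct a grid on which this order is attained.

The proofs draw on several known ideas. Averaging divergences against the normal state is standard in adaptive sensing [8], [10]. The weighted Cauchy–Schwarz step and the logarithmic energy estimate in Lemma 1 follow the analysis of electrical flows by Schild, Rao, and Srivastava [11], whose main bound was sharpened in [12]. The convexity step in that lemma comes from Littlewood–Paley theory [13]. We also use the tree embeddings of [14]. The new ingredients are the information bound of Theorem 1 and the extremal grid.

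Sections 2 and 3 specify the model and the problem. Section 4 presents the lower bound and the construction, and Section 5 applies them to outages. The main proofs are in the appendices.

## 2 Preliminaries

### 2.1 Background on Electrical Networks

Let $(\mathcal B,\mathcal E)$ be a connected simple graph with $N$ buses, $L$ lines, and degrees at most $d$. Line $e$ has reactance $x_e>0$ and susceptance $c_e\triangleq1/x_e$. Let $\kappa\triangleq\max_e x_e/\min_e x_e$. For a scalar or vector function $g$ on $\mathcal B$ and a line $e=(i,j)$, define
$$
\nabla_e g\triangleq g(i)-g(j),\qquad \Delta g(i)\triangleq\sum_{j\sim i}c_{ij}\big(g(i)-g(j)\big),\qquad J(g)\triangleq\sum_e c_e\|\nabla_e g\|^2 .
$$
Norms without a subscript are Euclidean. We call $g$ *harmonic off* $T\subseteq\mathcal B$ if $\Delta g=0$ outside $T$. The effective resistance $\rho(s,t)$ is a metric on $\mathcal B$, and $\rho_e$ denotes its value between the ends of $e$. We use the maximum principle, Dirichlet's principle [15], and the following facts.

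**Foster's theorem** [15]. Every connected network on $N$ vertices satisfies $\sum_e c_e\rho_e=N-1$.

**Kron reduction** [16]. For $T\subseteq\mathcal B$ with $|T|\ge2$, there is a connected network on $T$ with susceptances $\tilde c_{st}\ge0$ and the same effective resistances. Every scalar $g$ harmonic off $T$ satisfies $J(g)=\sum_{\{s,t\}\subseteq T}\tilde c_{st}(g(s)-g(t))^2$.

**Tree embedding** [14]. For every finite metric space $(T,\rho)$ with $|T|\ge2$, there is a random tree with edge lengths whose vertices include $T$ and whose metric $\hat\rho$ satisfies $\hat\rho\ge\rho$ and $\mathbb E\hat\rho\le C\rho\log|T|$ on $T\times T$. Here $C$ is an absolute constant.

### 2.2 Statistical Model of the Measurements

A reference bus $o$ has angle zero and balances the injections. We identify vectors in $\mathbb R^{N-1}$ with functions vanishing at $o$. Let $\mathbf 1_v$ be the unit vector of bus $v$, with $\mathbf 1_o\triangleq0$. For $e=(i,j)$ let $m_e\triangleq\mathbf 1_i-\mathbf 1_j$, and let $H\triangleq\sum_e c_em_em_e^T$. In the normal state $\mathsf H_0$, a *snapshot* of the angles is
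$$
\theta=H^{-1}p,\qquad p=\bar p+\sigma\zeta,\qquad \zeta\sim\mathcal N(0,I),\qquad \|\bar p\|_1\le P ,
\tag{2}
$$
where $\bar p$ and $\sigma>0$ are known. This is the model of [1, Section 4.2] with white perturbations. We use its exact distribution, without a nearest-neighbor approximation.

Define $G_v\triangleq H^{-1}\mathbf 1_v$ and $a_e\triangleq c_eH^{-1}m_e$. Then $a_e(v)=c_e\nabla_eG_v$, and $a_e^Tp$ is the normal flow on line $e$.

### 2.3 Anomalous Events

Under event $\mathsf H_e$, the susceptance of line $e$ becomes $(1-\alpha_e)c_e$ for some $\alpha_e\le1$, and the grid remains connected. The matrix in (2) becomes $H-\alpha_ec_em_em_e^T$. The Sherman–Morrison formula gives
$$
H\theta=p+\gamma_e\,(a_e^Tp)\,m_e,\qquad \gamma_e\triangleq\frac{\alpha_e}{1-\alpha_ec_e\rho_e}.
\tag{3}
$$
Since $0<c_e\rho_e\le1$, multiplying a reactance by $t>0$ gives $|\gamma_e|\le\max\{t,1/t\}$. An outage has $\alpha_e=1$. When $P=0$, the angles have zero mean under every event, and the events differ only in their covariances.

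## 3 Quickest Localization

At each step, a strategy selects a snapshot and a non-reference bus not yet read in it, and observes that angle without error. It may open a new snapshot at any step, after choosing a nominal vector with $\|\bar p\|_1\le P$. The snapshots have independent perturbations and share the same event. All choices may be randomized and may depend on earlier observations. After $\tau$ measurements the strategy returns a decision $\delta$. Strategies that read a single snapshot in batches, as in [1], are a special case.

For a set $\mathcal R$ of $M$ candidate lines, define
$$
\mathsf P_{\rm err}\triangleq\frac1M\sum_{e\in\mathcal R}\mathbb P_e(\delta\ne e),\qquad \bar\tau\triangleq\frac1M\sum_{e\in\mathcal R}\mathbb E_e\{\tau\}.
$$
The objective is to minimize $\bar\tau$ subject to $\mathsf P_{\rm err}\le\beta$. In the lower bound, the strategy knows every $\alpha_e$ and faces no constraint under $\mathsf H_0$. The strategy in the upper bound does not know $\alpha_e$, and it also controls false alarms.

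## 4 Optimal Number of Measurements

### 4.1 A Lower Bound

Suppose that the set $S_j$ of buses has been read in snapshot $j$, whose nominal vector is $\bar p_j$. Let $\Pi_j$ be the orthogonal projection onto the span of $\{G_v:v\in S_j\}$. To each line we assign the information measure
$$
I_e\triangleq\sum_j\varphi_{e,j}^2\,\|\Pi_jm_e\|^2,\qquad \varphi_{e,j}\triangleq\|a_e\|+\frac{|a_e^T\bar p_j|}{\sigma}.
\tag{4}
$$
The factor $\varphi_{e,j}$ is the typical flow on the line in units of $\sigma$. The factor $\|\Pi_jm_e\|$ measures how visible the line is from the selected buses. Further measurements can only increase $I_e$. The next theorem limits how much information they can supply in total.

**Theorem 1.** *Consider any collection of at most $k\ge1$ measurements, and any $Y\in(0,1]$. There is a set $F$ containing all but at most $dk/Y^2$ lines such that*
$$
\sum_{e\in F}\sqrt{I_e}\;\le\;C\,\big(\Lambda k\log N+N\big)\sqrt{Y\log(\kappa N)},
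\tag{5}
$$
*where $C$ depends only on $d$.*

*Proof.* See Appendix A. ∎

Taking $Y$ of order $\sqrt{k/N}$ retains most lines. Up to logarithms, localization requires $I_e\gtrsim1$ on a constant fraction of them. This suggests the condition $\Lambda k(k/N)^{1/4}\gtrsim N$, which explains the exponent in (1). The following theorem establishes it for adaptive strategies.

**Theorem 2.** *Fix $d$, $\Gamma\ge1$, and $\mu>0$. Let $\mathcal R$ contain $M\ge\max\{\mu N,20\}$ lines, each with $|\gamma_e|\le\Gamma$. Every strategy with $\mathsf P_{\rm err}\le1/2$ satisfies*
$$
\bar\tau\;\ge\;\frac{N}{C\,\Lambda^{4/5}\log^2(\kappa N)},
\tag{6}
$$
*where $C$ depends only on $d$, $\Gamma$, and $\mu$.*

*Proof.* See Appendix B. ∎

### 4.2 A Matching Construction

**Theorem 3.** *Fix $\beta\in(0,1/2]$ and $\gamma_0,\lambda>0$. There are constants $C$ and $N_0$ such that, whenever $N\ge N_0$ and $\Lambda\le\lambda N$, there exist:*

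1. *an $N$-bus grid with unit reactances, degrees at most $4$, and $L\ge5N/4$, together with a nominal vector satisfying $\|\bar p\|_1=P$;*
2. *a set $\mathcal R$ of at least $(1-\beta)L$ lines, each lying on a $4$-cycle;*
3. *a strategy that reads at most $CN\Lambda^{-4/5}\log N$ buses of one snapshot, and errs with probability at most $\beta$ under $\mathsf H_0$ and under each $\mathsf H_e$ with $e\in\mathcal R$ and $|\gamma_e|\ge\gamma_0$.*

*Proof.* See Appendix C. ∎

Thus, among bounded-degree grids with $\kappa\le N^{O(1)}$, the least cost of localizing a fixed-factor reactance change among $\Omega(N)$ lines is $\tilde\Theta(N^{3/5})$ when only correlations are available. It is $\tilde\Theta(N^{1/5})$ when $\sigma$ is a fixed fraction of $P/N$.

#### 4.2.1 The Grid

Let $K$ and $r\ge2K$ be powers of two. Set $Q\triangleq r/K$ and $W\triangleq Kr^2$, so that $QW=r^3$. All lines have unit reactance.

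- A *diamond* joins two buses by two paths of two lines each. Between these buses it acts as a single unit line.
- An *arm* consists of $r$ diamonds in series. One end is called low and the other high.
- A *strand* consists of $Q$ arms in series, oriented alternately low-to-high and high-to-low. A single line joins consecutive arms. Each such line joins ends of the same type, and the strand starts and finishes at low ends.
- A *cell* consists of $W$ strands and four complete binary trees. The leaves of the *entry tree* are the first buses of strands $1,\dots,W$, in order. The leaves of the *exit tree* are their last buses, in the same order. The leaves of the two *probe trees* are the $r^3$ low ends and the $r^3$ high ends, respectively. These are ordered lexicographically by $(q,s)$, for arm $q$ of strand $s$.

For fixed $K$, a cell has $n=3r^4+O(r^3)$ buses and $4r^4+O(r^3)$ lines, of which $4r^4$ lie in arms. We chain $\lfloor(N-2)/n\rfloor$ cells by joining $o$ to the first entry root and each exit root to the next entry root. The remaining buses form a path attached to the last exit root. Number the buses cell by cell along this chain. The nominal load $P$ is divided equally among the last $\lceil\beta N/4\rceil$ buses.

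Each cell acts as a balanced Wheatstone bridge. Power passing through it creates no angle difference between the probe roots, and an anomaly on an arm line that carries flow upsets this balance.

#### 4.2.2 Bus Selection and Decision Rule

For each cell, define a function $b$ as follows. It vanishes outside the cell, on the entry and exit trees, and at the low ends. Along each arm it increases by $1/(2r^3)$ per line, reaching $r^{-2}$ at the high end. At depth $j$ of the probe trees, it equals
$$
-(2^{-j}-r^{-3})\quad\text{on the low tree},\qquad r^{-2}+2^{-j}-r^{-3}\quad\text{on the high tree}.
$$
Each arm then carries current $r^{-3}$, and each probe line entering depth $j$ carries current $2^{-j}$. Hence $b$ is harmonic off the two probe roots.

For a set $U$ of buses in the cell, let $b_U$ equal $b$ on $U$ and zero elsewhere. Define
$$
Z_U\triangleq b_U^T(H\theta-\bar p)/\sigma,\qquad Z_v\triangleq\mathbf 1_v^T(H\theta-\bar p)/\sigma .
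$$
A statistic *fires* if its absolute value exceeds $8\sqrt{\log N}$. For a dyadic interval $\mathcal I\subseteq\{1,\dots,W\}$, let $U(\mathcal I)$ consist of the strands in $\mathcal I$ and the $2Q$ probe subtrees with leaf sets $\{q\}\times\mathcal I$.

**Algorithm 1: Localization in the bridge chain**

1. Compute $Z_U$ for every cell $U$, and select the first cell that fires.
2. Start with $\mathcal I=\{1,\dots,W\}$. While $|\mathcal I|>1$, compute $Z_{U(\mathcal I')}$ for the first half $\mathcal I'$ of $\mathcal I$. Keep that half if it fires, and the other half otherwise.
3. Compute $Z_U$ for every arm $U$ of the remaining strand, and select the first arm that fires.
4. Compute $Z_v$ for every bus of that arm. If exactly two fire and they are adjacent, return their line.

If any step yields no selection, the algorithm declares $\mathsf H_0$.

## 5 Case Study: Line Outages

An outage has $\gamma_e=1/(1-c_e\rho_e)$, which can be large. In a ring with equal reactances it equals $N$, so rings fall outside Theorem 2. In a meshed grid, however, many outages have bounded $\gamma_e$.

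**Corollary 1.** *Fix $d$ and $\mu\in(0,1]$. Suppose that $L\ge(1+\mu)N$ and $N\ge80/\mu$. Suppose that a strategy localizes each non-islanding single-line outage with probability at least $1/2$, with at most $\mu N/4$ exceptions. Then, under some outage, its expected number of measurements is at least the right side of (6), with $C$ depending only on $d$ and $\mu$.*

*Proof.* The numbers $1-c_e\rho_e$ lie in $[0,1]$, and by Foster's theorem their sum exceeds $\mu N$. Those smaller than $\mu/d$ contribute at most $\mu N/2$, because $L\le dN/2$. Hence at least $\mu N/2$ outages are non-islanding and have $\gamma_e\le d/\mu$. Remove the exceptions and apply Theorem 2. ∎

For $\mu=1/4$, $d\ge4$, and $\Lambda=O(N)$, this bound is tight up to logarithms. A line on a $4$-cycle of unit lines has $\rho_e\le3/4$, so its outage has $1\le\gamma_e\le4$. Theorem 3 with $\gamma_0=1$ and $\beta=1/32$ therefore supplies a strategy meeting the hypotheses of the corollary.

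## 6 Conclusion

For bounded-degree DC grids with white Gaussian injections and polynomial reactance ratios, the least cost of localizing a fixed-factor anomaly among $\Omega(N)$ lines is $\tilde\Theta(N\Lambda^{-4/5})$ when $\Lambda=O(N)$. Correlations alone can therefore save a factor of about $N^{2/5}$ over reading every bus, and no more. Fresh snapshots and redispatch do not change this exponent. The extremal grid is designed for the purpose, and other grids may need many more measurements. The exact logarithmic factors remain open.

## Appendix A: Proof of Theorem 1

Call $g$ a *switching function* for $T$ if it is harmonic off $T$ and $g(T)=\{0,1\}$. By the maximum principle, $0\le g\le1$. We first bound the interaction of one such function with a vector-valued harmonic function. We then bound all flows by switching functions.

**Lemma 1.** *Let $h$ map $\mathcal B$ to a Euclidean space and be harmonic off $T$. Suppose that every bus with $\|h\|>1$ belongs to $T$ together with its neighbors. For $Y\in(0,1]$, let $F$ be the set of lines with $\|h\|\le Y$ at both ends. Then every switching function $g$ for $T$ satisfies*
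$$
\sum_{e\in F}c_e|\nabla_eg|\,\|\nabla_eh\|\le C\,J(g)\sqrt{Y\log(\kappa N)},
$$
*where $C$ is an absolute constant.*

*Proof.* Write $J=J(g)$ and $w=g(1-g)$. Then $w\ge0$, and $w$ vanishes on $T$. For $i\notin T$, harmonicity gives
$$
\Delta w(i)=\sum_{j\sim i}c_{ij}(g(i)-g(j))^2\ge0 .
$$
On $T$ we have $\Delta w\le0$, with equality wherever $\|h\|>1$. Since $\Delta w$ sums to zero, $\sum_{i\in T}|\Delta w(i)|\le2J$.

The function $z\mapsto\sqrt{Y^2+\|z\|^2}-Y$ is convex and lies between $0$ and $\|z\|$. On the ball $\|z\|\le Y$, its Hessian is at least $I/(2^{3/2}Y)$. Let $q(i)$ be its value at $h(i)$. For $i\notin T$, expand about $h(i)$. The linear terms cancel by harmonicity and every remainder is nonnegative, so
$$
-\Delta q(i)\ge\frac1{6Y}\sum_{e\in F,\;e\ni i}c_e\|\nabla_eh\|^2 .
$$
Multiply by $w(i)$ and sum over the buses. Since $-\sum_iw\,\Delta q=-\sum_iq\,\Delta w\le2J$, we obtain
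$$
\sum_{e=(i,j)\in F}c_e\big(w(i)+w(j)\big)\|\nabla_eh\|^2\le12YJ .
\tag{7}
$$

Set $\eta=1/(\kappa N^3)$ and divide $F$ into three classes. On each, $\|\nabla_eh\|\le2Y$.

*Lines with $|\nabla_eg|>1/2$.* Here $|\nabla_eg|\le2|\nabla_eg|^2$, so these lines contribute at most $4YJ$.

*Lines with $|\nabla_eg|\le\eta$.* Cauchy–Schwarz along a simple path from $\{g=0\}$ to $\{g=1\}$ gives $J\ge\min_ec_e/N$. These lines therefore contribute at most $N^2\eta Y\max_ec_e\le YJ$.

*The remaining lines.* Suppose first that $g(i)+g(j)\le1$. Both values are then at most $3/4$, and their sum exceeds $\eta$. Hence
$$
w(i)+w(j)\ge\tfrac14\big(g(i)+g(j)\big)\ge\tfrac1{12}\big(g(i)+g(j)+2\eta\big).
$$
For $s,t>0$ we have $(s-t)^2/(s+t)\le\frac12(s-t)\log(s/t)$. The sum of $c_e(\nabla_eg)^2/(w(i)+w(j))$ over these lines is thus at most
$$
6\sum_{e\in\mathcal E}c_e\,\nabla_eg\;\nabla_e\log(g+\eta)=6\sum_{i\in T}\Delta g(i)\log(g(i)+\eta)=6J\log(1+1/\eta).
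$$
The last equality holds because $\Delta g$ sums to $J$ on $T\cap\{g=1\}$ and to $-J$ on $T\cap\{g=0\}$. Replacing $g$ by $1-g$ handles the lines with $g(i)+g(j)>1$. By Cauchy–Schwarz and (7), the third class contributes at most $12J\sqrt{Y\log(1+1/\eta)}$. Adding the three classes proves the lemma. ∎

**Lemma 2.** *Let $o\in T$ and $|T|\ge2$. There are switching functions $\omega_f$ for $T$ and numbers $\ell_f\ge0$ with*
$$
\sum_f\ell_fJ(\omega_f)\le C|T|\log|T|
$$
*for an absolute constant $C$, such that for every line $e$ and bus $v$,*
$$
|a_e(v)|\le\Phi_e+\Psi_e(v),\qquad \Phi_e\triangleq c_e\sum_f\ell_f|\nabla_e\omega_f| .
$$
*Here $\Psi_e(v)=0$ for $v\in T$. For $v\notin T$, $\Psi_e(v)=c_e|\nabla_eg_v|/J(g_v)$, where $g_v$ is the switching function for $T\cup\{v\}$ that equals $1$ at $v$ and $0$ on $T$.*

*Proof.* Foster's theorem for the Kron reduction gives $\sum\tilde c_{st}\rho(s,t)=|T|-1$. Averaging over the tree embedding of $(T,\rho)$, we find a tree with $\hat\rho\ge\rho$ and $\sum\tilde c_{st}\hat\rho(s,t)\le C|T|\log|T|$.

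For a tree edge $f$, let $\ell_f$ be its length and $A_f\subseteq T$ the set it separates from $o$. Discard edges for which $A_f$ is empty. Let $\omega_f$ be the harmonic extension from $T$ of the indicator of $A_f$. Then
$$
\sum_f\ell_fJ(\omega_f)=\sum_f\ell_f\sum_{s\in A_f,\;t\in T\setminus A_f}\tilde c_{st}=\sum_{\{s,t\}}\tilde c_{st}\,\hat\rho(s,t),
$$
which proves the first assertion.

The function $H^{-1}(\mathbf 1_s-\mathbf 1_t)$ vanishes at $o$, and by the maximum principle its range has length $\rho(s,t)$. Its value at $v$ is $G_v(s)-G_v(t)$. Hence $G_v$ restricted to $T$ is $1$-Lipschitz for $\hat\rho$, and it extends to a $1$-Lipschitz function on the tree. Summing increments along paths from $o$ gives $G_v=\sum_fy_f\omega_f$ on $T$, with $|y_f|\le\ell_f$.

The difference $G_v-\sum_fy_f\omega_f$ vanishes on $T$, and its Laplacian agrees with $\mathbf 1_v$ outside $T$. It is therefore zero if $v\in T$. Otherwise it equals $g_v/J(g_v)$, since $\Delta g_v(v)=J(g_v)$. Applying $c_e\nabla_e$ completes the proof. ∎

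We now prove the theorem. We may assume that at least one measurement was taken. Define $h(i)\triangleq(\Pi_j\mathbf 1_i)_j$, with one block for each of the at most $k$ snapshots read. Then
$$
\sum_i\|h(i)\|^2=\sum_j\operatorname{tr}\Pi_j\le k,\qquad \sqrt{I_e}\le\|\nabla_eh\|\max_j\varphi_{e,j}.
\tag{8}
$$
If $i\ne o$ was never read, then $H\mathbf 1_i$ is orthogonal to $G_v$ for every bus $v$ that was read. Thus $\Delta h(i)=(\Pi_jH\mathbf 1_i)_j=0$.

Let $T$ consist of $o$, the buses read, and the buses with $\|h\|>1$ together with their neighbors. By (8), $|T|\le(d+3)k$. Lemma 1 applies to $T$ and to every superset of $T$, with the same set $F$. Again by (8), $F$ omits at most $dk/Y^2$ lines.

Lemma 2 gives
$$
\|a_e\|\le\sqrt N\,\Phi_e+\sum_v\Psi_e(v),\qquad |a_e^T\bar p_j|\le P\,\Phi_e+\sum_v|\bar p_j(v)|\,\Psi_e(v).
$$
Consequently,
$$
\max_j\varphi_{e,j}\le\Lambda\Phi_e+\sum_v\pi_v\Psi_e(v),\qquad \pi_v\triangleq1+\frac1\sigma\sum_j|\bar p_j(v)| ,
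$$
where $\sum_v\pi_v\le N+k\Lambda$. Applying Lemma 1 to each $\omega_f$ and each $g_v$ yields
$$
\sum_{e\in F}\Phi_e\|\nabla_eh\|\le Ck\log N\sqrt{Y\log(\kappa N)},\qquad \sum_{e\in F}\Psi_e(v)\|\nabla_eh\|\le C\sqrt{Y\log(\kappa N)} .
$$
Combining these bounds with (8) proves (5). ∎

## Appendix B: Proof of Theorem 2

We first show that $I_e$ controls the divergence even when the buses are selected adaptively.

**Lemma 3.** *Suppose that a strategy takes at most $N$ measurements and always keeps $\gamma_e^2I_e\le\varepsilon^2$, where $\varepsilon\le1/8$. Then the laws of its record, including its random seed, satisfy $D_{\rm KL}(\mathbb P_0\|\mathbb P_e)\le C\varepsilon^2\log N$ for an absolute constant $C$.*

*Proof.* Condition on the seed. Let $\xi_j\triangleq(H\theta_j-\bar p_j)/\sigma$. Reading $S_j$ is equivalent to observing $z_j\triangleq\Pi_j\xi_j$. Each choice is determined by earlier observations. By the chain rule, the likelihood ratio of the record is therefore the product of the Gaussian likelihood ratios of the $z_j$, evaluated at the realized $S_j$ and $\bar p_j$.

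Fix a snapshot and drop the indices $j$ and $e$. Put
$$
u=\gamma\Pi m,\quad v=\Pi a,\quad \nu=a^T\bar p/\sigma,\quad x=\varphi\|u\|,\quad U=u^Tz,\quad V=v^Tz .
$$
For fixed $S$ and $\bar p$, the vector $z$ is standard Gaussian on the range of $\Pi$ under $\mathsf H_0$. By (3), under $\mathsf H_e$ it has mean $\nu u$ and covariance $I+D$, where
$$
D=uv^T+vu^T+\|a\|^2uu^T .
$$
The operator norm of $D$ is at most $2x+x^2\le1/2$. Hence $\log\det(I+D)\le\operatorname{tr}D$ and $(I+D)^{-1}\preceq I-D+2D^2$. Using also $\|\nu u\|\le x$, the two densities satisfy
$$
\begin{aligned}
2\log\frac{f_0(z)}{f_e(z)}
&\le\operatorname{tr}D+\|z-\nu u\|^2-\|z\|^2-(z-\nu u)^TD(z-\nu u)+2\|D(z-\nu u)\|^2\\
&\le\operatorname{tr}D-z^TDz-2\nu U+4x^2+5\|Dz\|^2 .
\end{aligned}
$$
Since $\|Dz\|\le\|u\||V|+2\varphi|U|$, this is at most
$$
\Big[2(u^Tv-UV)+\|a\|^2(\|u\|^2-U^2)-2\nu U\Big]+4x^2+40\varphi^2U^2+10x^2\frac{V^2}{\|a\|^2}.
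\tag{9}
$$

Within each snapshot, orthonormalize the vectors $G_i$ in the order in which the buses are read. The unit vector $n_t$ produced at step $t$ is determined by the past. Under $\mathsf H_0$, the new coordinate $X_t=n_t^T\xi_j$ is standard Gaussian given the past. Summing over the steps that use snapshot $j$, we have
$$
U_j=\sum_t\gamma(m^Tn_t)X_t,\qquad V_j=\sum_t(a^Tn_t)X_t .
$$
These are terminal values of martingales with predictable quadratic variations $\|u_j\|^2$ and $\|v_j\|^2$, and covariation $u_j^Tv_j$. The bounded coefficients $\nu_j$ and $\varphi_j$ are fixed before snapshot $j$ is first read. Hence the bracket in (9) has mean zero, and $\mathbb E_0\{\varphi_j^2U_j^2\}=\mathbb E_0\{x_j^2\}$.

Since $\|v_j\|\le\|a\|$, the exponential martingale gives $\mathbb P_0(|V_j|>y\|a\|)\le2\exp(-y^2/2)$. There are at most $N$ snapshots, so
$$
\mathbb E_0\big\{\max_jV_j^2/\|a\|^2\big\}\le2\log(2N)+2 .
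$$
Finally, $\sum_jx_j^2=\gamma_e^2I_e\le\varepsilon^2$ on every record. Summing (9) over the snapshots gives $2D_{\rm KL}\le\varepsilon^2\big(64+20\log(2N)\big)$. ∎

Let $\varepsilon=\varepsilon_0/\sqrt{\log N}$. Choose the absolute constant $\varepsilon_0\le1/8$ so that Lemma 3 and Pinsker's inequality bound the total variation distance by $1/20$. Set
$$
k=\Big\lfloor\frac{c_0N}{\Lambda^{4/5}\log^2(\kappa N)}\Big\rfloor ,
$$
where $c_0\in(0,1)$ is sufficiently small in terms of $d$, $\Gamma$, and $\mu$.

We claim that, after any collection of at most $k$ measurements, at most $M/20$ lines satisfy $\Gamma^2I_e>\varepsilon^2$. This is immediate if $k=0$. Otherwise apply Theorem 1 with $Y^2=40dk/M\le1$. At most $M/40$ lines lie outside $F$. By Markov's inequality, the number of such lines inside $F$ is at most
$$
C\sqrt{\log N}\,(\Lambda k\log N+N)\Big(\frac kN\Big)^{1/4}\sqrt{\log(\kappa N)}
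\;\le\;Cc_0^{1/4}N\Big(1+\frac{\sqrt{\log N}}{\Lambda^{1/5}}\Big).
$$
Since $\Lambda\ge\sqrt N$, this is at most $M/40$ for small $c_0$. The claim follows.

Now truncate the given strategy after $k$ measurements. Let $A_e=\{\tau\le k,\ \delta=e\}$, and let $B_e$ be the event that the truncated strategy reaches $\Gamma^2I_e>\varepsilon^2$. The events $A_e$ are disjoint, and the claim gives $\sum_e\mathbb P_0(B_e)\le M/20$.

The value of $I_e$ after a measurement is known before the angle is observed. For each $e$, we can therefore halt the strategy just before it would exceed the threshold. The record of the halted strategy determines whether $A_e\cup B_e$ occurs, and Lemma 3 applies to it. Thus
$$
\mathbb P_e(A_e)\le\mathbb P_e(A_e\cup B_e)\le\mathbb P_0(A_e)+\mathbb P_0(B_e)+\tfrac1{20}.
$$
The average of the right side over $\mathcal R$ is at most $1/M+1/10<1/4$. Since the average success probability is at least $1/2$, the average of $\mathbb P_e(\tau>k)$ is at least $1/4$. Hence $\bar\tau\ge(k+1)/4$, which proves (6). ∎

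## Appendix C: Proof of Theorem 3

Let $K$ be the smallest power of two with $64/K^2\le\beta/4$. Let $r$ be the largest power of two with
$$
r^5\le\frac{\gamma_0\beta^{3/2}\Lambda}{1024\,K\sqrt{\log N}}.
\tag{10}
$$
Since $\sqrt N\le\Lambda\le\lambda N$, we have $r\to\infty$ and $n=o(N)$, uniformly in $\Lambda$. Therefore $L/N\to4/3$, and all but $o(L)$ lines lie in arms. Every degree is at most $4$.

**Flows through the arms.** Fix a cell and a bus $v$ beyond it. Within the cell, $G_v$ is the potential of a unit current from the exit root to the entry root. Its differences there do not depend on $v$. Replace each diamond by a unit line, so that a strand becomes a path of $\ell=Q(r+1)-1$ links.

Every automorphism of the complete binary tree on $W$ leaves induces an automorphism of the cell. It acts simultaneously on the strands, the entry and exit trees, and the $2Q$ probe subtrees with $W$ leaves. All strands therefore have the same potentials.

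Let $j_y$ be the total current toward the entry through the $W$ links at position $y$. If $j_y\ne0$, these links cross a common level cut of $G_v$. Such a cut carries total current $1$, all in one direction. Hence $j_y\le1$.

Consider the network formed by the strands and the probe trees. The effective resistance between its set of first buses and its set of last buses is $\sum_yj_y/W$. We bound this resistance by Dirichlet's principle. Assign to each strand bus its position in $\{0,\dots,\ell\}$, and to each probe bus the value of its leftmost leaf. The strands have energy $W\ell$. A probe bus at depth $j$ agrees with its left child and differs from its right child by at most $(\ell+1)2^{-j}$. Each probe tree thus has energy at most $2(\ell+1)^2\le8\ell^2$. It follows that
$$
\frac1W\sum_yj_y\ge\frac{\ell^2}{W\ell+16\ell^2}\ge\frac\ell W\Big(1-\frac{32}{K^2}\Big),
$$
where we used $\ell/W\le2/K^2$. Since $j_y\le1$, at most $64\ell/K^2\le\beta\ell/4$ positions have $j_y<1/2$.

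Let $\mathcal R$ consist of the arm lines at positions with $j_y\ge1/2$, in cells containing none of the last $\lceil\beta N/4\rceil$ buses. For large $N$,
$$
|\mathcal R|\ge(1-\beta/2-o(1))L\ge(1-\beta)L .
$$
For $e\in\mathcal R$, the entries $a_e(v)$ at those last buses share one value of magnitude at least $1/(4W)$. The Gaussian variable $a_e^Tp$ therefore has mean of magnitude at least $P/(4W)$ and standard deviation at least $\sigma\sqrt{\beta N}/(8W)$. The larger of the two is at least $\sigma\sqrt\beta\,\Lambda/(16W)$.

For $X\sim\mathcal N(m,s^2)$ and $0<t\le1/2$, we have $\mathbb P(|X|\le t\max\{|m|,s\})\le t$. To see this, put $y=|m|/s$ and bound the density on the interval. The probability is at most $2t/\sqrt{2\pi}$ if $y\le1$, and at most $2ty\exp(-y^2/8)/\sqrt{2\pi}\le t$ otherwise. Taking $t=\beta/2$ and using (10), we find that with probability at least $1-\beta/2$,
$$
\frac{|\gamma_e\,a_e^Tp|}{2r^3\sigma}\ge\frac{\gamma_0\beta^{3/2}\Lambda}{64Kr^5}\ge16\sqrt{\log N}.
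\tag{11}
$$

**Error probability.** We have $|b|\le r^{-2}+2^{-j}$ at depth $j$ of the probe trees, and $|b|\le r^{-2}$ elsewhere in the cell. For large $r$ this gives $\|b_U\|\le\sqrt n\,r^{-2}+2\le4$.

Algorithm 1 chooses from a fixed family of at most $2N$ statistics. Their noise terms, $b_U^T\zeta$ and $\zeta(v)$, are centered Gaussian variables with variance at most $16$. All are smaller than $8\sqrt{\log N}$ in magnitude, except with probability $4/N\le\beta/2$. On this event, nothing fires under $\mathsf H_0$.

Under $\mathsf H_e$, equation (3) adds $\gamma_e(a_e^Tp)\nabla_eb_U/\sigma$ to $Z_U$. Each tested set $U$ either contains the arm of $e$ or is disjoint from it. Accordingly, $|\nabla_eb_U|$ equals $1/(2r^3)$ or $0$. When (11) also holds, $Z_U$ fires exactly when $U$ contains that arm. Likewise, $Z_v$ fires exactly at the ends of $e$. The algorithm then returns $e$, so its error probability is at most $\beta$.

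**Number of measurements.** Computing $Z_U$ requires only the angles on the support of $Hb_U$. This support is contained in the probe roots that lie in $U$, together with the ends of those lines leaving $U$ on which $b$ is not identically zero. A cell therefore costs $2$ measurements, a set $U(\mathcal I)$ at most $4Q$, and an arm at most $8$. The last step costs at most $3r+5$. The total is at most
$$
\frac{2N}n+4Q\log_2W+8Q+3r+5=O\Big(\frac{N\log^{2/5}N}{\Lambda^{4/5}}+\Lambda^{1/5}\log N\Big).
$$
Since $\Lambda\le\lambda N$, this is $O(N\Lambda^{-4/5}\log N)$. ∎
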